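\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{center}
{\bf\Large ERASING SINGULAR FEATURES}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em We show that the ridges of a smooth log density can be removed without changing the topology of its level sets. On any compact set without critical points, the $d$-dimensional ridge can be erased by a perturbation that is arbitrarily small in $C^1$ and changes the Hessian by arbitrarily little more than the eigenvalue difference $\lambda_1-\lambda_{d+1}$. This bound cannot be lowered in general. As a result, a persistent void need not be surrounded by any singular feature, and a bound on the Hessian is not enough to construct a consistent significance test for singular features. When $s\geq 3$ derivatives are bounded by a large constant, we find the exact rate for a model feature of dimension $d$ in $\R^D$. It can be distinguished from all ridge-free densities when its signature is of larger order than $n^{-2(s-2)/(4s+2D-d)}$, and not when it is of smaller order.}
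\end{quote}

\section{Introduction}

Suppose we observe $n$ independent points from a smooth, positive density $p$ on $\R^D$. \cite{GPVW16} estimate the ridges of $\log p$ and keep the parts where the eigensignature, a function of the eigenvalues $\lambda_1\geq\cdots\geq\lambda_D$ of the Hessian, is large. They call these sets {\em singular features} and prove that they can be estimated consistently under regularity conditions. They also raise two questions. Can ridges be connected to persistent homology, given that a void may have a ridge around it? And is there a formal test of whether a singular feature is real? In this paper we give a construction that limits the possible answers to both.

Consider a density in the plane that is concentrated near a ring, with one mode and one saddle on the ring. Its upper level sets are annuli over a long range of levels, and a sharp filament runs all the way around. One expects that a small perturbation could move this filament or break it into pieces. We show that the filament can be made to disappear, apart from arbitrarily small pieces at the critical points. The level sets barely move and the Hessian stays bounded.

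Our results hold for all $1\leq d<D$.
\begin{enumerate}
\item On a compact set without critical points, the $d$-dimensional ridge can be erased by a $C^1$-small perturbation whose Hessian has norm at most $\lambda_1-\lambda_{d+1}+\delta$, for any $\delta>0$ (Theorem \ref{thm:erase}).
\item Every smooth, positive Morse density is close to one that has the same persistent homology and no singular feature of any dimension in a given compact window, at a given positive threshold. A test that assumes only a bound on the Hessian therefore has power at most its level at every such density whose Hessian is less than a third of that bound (Corollaries \ref{cor:empty} and \ref{cor:test}).
\item The bound $\lambda_1-\lambda_{d+1}$ is optimal at filament points that have $\lambda_1\leq0$ and satisfy a condition on third derivatives (Theorem \ref{thm:sharp}). If the gradient is controlled, a closed feature with ideal eigenvalues keeps enclosing its voids under Hessian perturbations of less than half this size. The factor one half is optimal too (Theorem \ref{thm:void} and Section \ref{sec:tear}).
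\item For a flat model feature, tested against all ridge-free densities in a large $C^s$ ball, the critical size of the signature is $n^{-2(s-2)/(4s+2D-d)}$ (Theorem \ref{thm:rate}).
\end{enumerate}

The construction has three steps. First we find a periodic pattern that removes the ridge when the gradient and Hessian are held fixed. Next we cut space into thin slabs, nearly parallel to the level sets, separated by walls that contain no ridge points. Finally we give each slab its own pattern and switch patterns inside the walls.

\smallskip
{\em Related Work.}
We use the height ridges of \cite{Eberly}. Rates of convergence are given by \cite{GPVW14} and confidence sets by \cite{CGW} and \cite{Qiao23}. \cite{Qiao26} studies a variant called the stable ridge. It is also a subset of the zeros of the projected gradient, so Theorem \ref{thm:erase} erases it as well. All of these papers assume an eigengap. We do not know of an earlier lower bound for testing whether a ridge exists. For persistent homology, confidence sets are given by \cite{Fasy}.

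It is well known that height ridges differ from watersheds \citep{Koenderink} and that their intersections break under perturbation \citep{Damon}. Breaking a ridge is not enough for our purposes, because a finely broken ridge is close to the original in Hausdorff distance and single linkage joins it up again.

The use of fast oscillations to control derivatives goes back to \cite{Nash} and \cite{Gromov}. The closest constructions we know are the recent smooth counterexamples to the Loewner and Carath\'eodory conjectures. These were announced by Alp\"oge, who credits J.-P.~Smith, and simplified by \cite{Ando}. They use a trigonometric seed function to control Hessian eigendirections in the plane, and our periodic pattern is a device of the same kind. Here we must control the eigenspaces relative to the gradient of an arbitrary function, in any dimension, and with the optimal bound on the Hessian.

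Deducing the impossibility of a test from a denseness result is a standard argument; see \cite{Donoho}. Our testing bounds use the chi-squared methods in \cite{Ingster}.

\smallskip
{\em Outline.}
Section \ref{sec:background} fixes notation. Section \ref{sec:erase} contains the construction, and Section \ref{sec:survive} describes what survives smaller perturbations. Examples are in Section \ref{sec:examples}. The testing rate is derived in Section \ref{sec:theory}, and Section \ref{sec:discussion} lists some limitations.

\section{Background: Ridges and Signatures}
\label{sec:background}

Let $f$ be a function with gradient $g$ and Hessian $H$. Usually $f=\log p$. Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Let the columns of $V$ be orthonormal eigenvectors of $H$ for $\lambda_{d+1},\ldots,\lambda_D$, and let $L=VV^T$. The ridge is
$$
R_d(f)=\{x:\ L(x)g(x)=0,\ \lambda_{d+1}(x)<0\}.
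$$
Our results hold however $V$ is chosen when eigenvalues are tied. The eigensignature is
$$
S_d=I(\lambda_{d+1}<0)\,\frac{\lambda_{d+1}^2}{|\lambda_D|}\prod_{i=1}^d\left(1-\frac{|\lambda_i\wedge0|}{|\lambda_D|}\right),
$$
and the singular features at threshold $T$ form the set $R_d^\dagger=\{x\in R_d:S_d(x)>T\}$. Note that $S_d\leq\|H\|$. We take $1\leq d<D$ unless stated otherwise, and we define
$$
\gamma_d=\lambda_1-\lambda_{d+1}.
$$
The eigenvalues are {\em ideal} if the first $d$ equal $0$ and the others equal $-C<0$. In that case $\gamma_d=S_d=C$.

We call a pair $(g,H)$ {\em free} if $g$ is not orthogonal to some eigenvector of $H$ whose eigenvalue is strictly less than $\lambda_d$. We say that $f$ is free at $x$ if $(g(x),H(x))$ is free. Such an eigenvector lies in the span of $V$. So a point where $f$ is free belongs to none of $R_0,\ldots,R_d$.

\begin{lemma}\label{lem:free}
(a) The set of free pairs is open.

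(b) Let $g\neq0$ and $\nu=g/|g|$. Let $e_1,\ldots,e_{D-1}$ be an orthonormal basis of $\nu^\perp$ with $e_i^THe_j=0$ for $i\neq j$. Put
$$
a=\nu^TH\nu,\qquad w_j=\nu^THe_j,\qquad b_j=e_j^THe_j .
$$
If at least $d$ indices $j$ satisfy $w_j\neq0$ or $b_j>a$, then $(g,H)$ is free.
\end{lemma}

\begin{proof}
(a) At a free pair, let $k$ be the first index with $\lambda_k<\lambda_d$. Then $\lambda_{k-1}>\lambda_k$, so the spectral projector for $\lambda_k,\ldots,\lambda_D$ is continuous near $H$. It does not annihilate $g$. This property and the inequality $\lambda_k<\lambda_d$ both persist nearby.

(b) Let $J=\{j:w_j\neq0\}$. The span of $\nu$ and $\{e_j:j\in J\}$ is invariant under $H$. Let $m$ be the least eigenvalue on this span, with unit eigenvector $v$. Then $m\leq a$. The $2\times2$ block for $\nu,e_j$ shows that $m<b_j$ for $j\in J$. If $v$ were orthogonal to $\nu$, then $m=v^THv$ would be an average of these $b_j$, which is impossible. So $v^Tg\neq0$. Each of the $d$ given indices has $b_j>m$, and the quadratic form of $H$ is diagonal on the span of the corresponding $e_j$. By the Courant--Fischer theorem, $\lambda_d>m$.
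\end{proof}

We fix a smooth, nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\eta>0$ we will also use
\begin{equation}\label{eq:cutoff}
\psi_\eta(t)=\chi\bigl(2+\eta\log(t/\eta)\bigr).
\end{equation}
This function vanishes near $t=0$, equals $1$ for $t\geq\eta$, and satisfies $|t\psi_\eta'|+|t^2\psi_\eta''|=O(\eta)$.

\section{Erasing Singular Features}
\label{sec:erase}

\subsection{A Periodic Pattern}

The idea is easiest to see when $D=2$. A ridge point with $g\neq0$ must have $w_1=0$ and $b_1\leq a$. A faint checkerboard confines the zeros of $w_1$ to the lines of a square grid. We lower $a$ near one family of lines and raise $b_1$ near the other. Each of these corrections is a function of one coordinate, so neither changes $w_1$.

We also need to switch the pattern off. For this we use two parameters $(\xi,\zeta)$ in the set
$$
\mathcal{I}=(\{0\}\times[0,1])\cup([0,1]\times\{1\}).
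$$
The value $(1,1)$ gives the full pattern and $(0,0)$ gives a wall.

\begin{lemma}\label{lem:pattern}
Fix a vector $g\neq0$, a symmetric matrix $H$, and numbers $\Gamma>\gamma_d(H)$ and $\eta>0$. There are smooth functions $A,B$ on $\R^D$, periodic for a common lattice and with mean zero, such that for all $z\in\R^D$ and $(\xi,\zeta)\in\mathcal I$ the matrix
\begin{equation}\label{eq:E}
E=-(1-\xi)\Gamma\nu\nu^T+\xi\nabla^2A(z)+\zeta\nabla^2B(z)
\end{equation}
has $\|E\|\leq\Gamma+\eta$ and makes $(g,H+E)$ free. Moreover, the mean of $\|\nabla^2A\|+\|\nabla^2B\|$ is at most $\eta$.
\end{lemma}

\begin{proof}
Choose a basis as in Lemma \ref{lem:free}(b) with $b_1\geq\cdots\geq b_{D-1}$. We have $a\leq\lambda_1$ and, by interlacing, $b_d\geq\lambda_{d+1}$. Hence $a-b_j\leq\gamma_d$ for $j\leq d$. Let $J_0=\{j\leq d:w_j=0\}$, and use coordinates $z_0=\nu^Tz$ and $z_j=e_j^Tz$.

Let $\kappa>0$ be small. Take a smooth, $2\pi$-periodic $\rho:\R\to[0,1]$ with mean $\kappa$ that equals $1$ on $\pi\Z$. Let $\varphi$ be the periodic, mean zero solution of $\varphi''=\rho-\kappa$. Define
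$$
A(z)=-\Gamma\varphi(z_0),\qquad
B(z)=\sum_{j\in J_0}\bigl\{\Gamma\varphi(z_j)+\kappa\cos z_0\cos z_j\bigr\}.
$$
In our basis, the entries of $H+E$ agree with those of $H$ except for
\begin{align*}
a'&=a-\Gamma\{1-\xi+\xi\rho(z_0)\}+O(\kappa),\\
b_j'&=b_j+\zeta\Gamma\rho(z_j)+O(\kappa),\qquad
w_j'=\zeta\kappa\sin z_0\sin z_j\qquad(j\in J_0).
\end{align*}
Up to $O(\kappa)$, the matrix $E$ is diagonal with entries in $[-\Gamma,\Gamma]$. This gives the norm bound. The mean of $\|\nabla^2A\|+\|\nabla^2B\|$ is $O(\kappa)$ because $|\rho-\kappa|$ has mean at most $2\kappa$.

It remains to check the condition of Lemma \ref{lem:free}(b) for each $j\leq d$. If $j\notin J_0$ then $w_j\neq0$ is unchanged. Suppose $j\in J_0$ and $w_j'=0$. Either $\xi=0$, or else $\zeta=1$ and one of $\rho(z_0),\rho(z_j)$ equals $1$. In each case
$$
b_j'-a'\geq b_j-a+\Gamma-O(\kappa)\geq\Gamma-\gamma_d-O(\kappa),
$$
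which is positive for small $\kappa$.
\end{proof}

\subsection{Joining the Patterns}

The pattern does not depend continuously on $(g,H)$, and an average of two patterns need not be free. So we use a partition of unity to set the {\em widths} of the slabs that the different patterns occupy.

\begin{theorem}\label{thm:erase}
Let $f$ be smooth on an open set $\Omega\subset\R^D$. Let $K\subset\Omega$ be a compact set on which $g\neq0$, and let $\delta>0$. There is a smooth function $u$ with compact support in $\Omega$ such that:
\begin{enumerate}
\item[(a)] $f+u$ is free at every point of $K$. In particular, $R_d(f+u)\cap K=\emptyset$.
\item[(b)] $|u|+|\nabla u|\leq\delta$.
\item[(c)] $\|\nabla^2u(x)\|\leq\gamma_d(x)+\delta$ for all $x$, and $\int\|\nabla^2u\|\leq\delta$. Here $\gamma_d$ is computed from $f$.
\item[(d)] $f+u=f\circ\Phi$ for a compactly supported diffeomorphism $\Phi$ of $\Omega$ with $|\Phi(x)-x|\leq\delta$.
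\end{enumerate}
\end{theorem}

\begin{proof}
Let $K'\subset\Omega$ be a compact neighborhood of $K$ on which $g\neq0$. Let $\omega$ be a smooth function with values in $[0,1]$ that equals $1$ on $K$ and is supported in the interior of $K'$. Choose a smooth $\Gamma$ with $\gamma_d<\Gamma\leq\gamma_d+\delta/2$ on $K'$. We will choose small positive numbers $\eta,\tau,\epsilon,\epsilon_1$, in this order.

{\em Step 1: Local patterns.}
At each $x_0\in K'$, apply Lemma \ref{lem:pattern} to $g(x_0),H(x_0),\Gamma(x_0)$. By periodicity, the resulting free pairs form a compact set. By Lemma \ref{lem:free}(a), the same $A,B$ work, with room to spare, at all points near $x_0$. We thus obtain open balls $O_1,\ldots,O_I$ covering $K'$, patterns $A_i,B_i$, and a number $r>0$ with the following property. For $x\in O_i$, let $E_i$ be any matrix (\ref{eq:E}) formed from $\Gamma(x),\nu(x),A_i,B_i$. Then $\|E_i\|\leq\Gamma(x)+2\eta$, and
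\begin{equation}\label{eq:margin}
\text{every pair within distance $r$ of $(g(x),H(x)+E_i)$ is free.}
\end{equation}

{\em Step 2: Slabs.}
Let $\theta_1,\ldots,\theta_I$ be a smooth partition of unity on $K'$ with $\theta_i$ supported in $O_i$. Put $c_0=0$ and $c_i=\theta_1+\cdots+\theta_i$. For $x\in K'$ and $0\leq t\leq1$ define
$$
\zeta_i(x,t)=\chi\left(\frac{t-c_{i-1}(x)}{\tau}\right)\chi\left(\frac{c_i(x)-t}{\tau}\right).
$$
Define $\xi_i$ in the same way with $2\tau$ in place of $\tau$. These functions vanish near $t=0$ and $t=1$, so they extend smoothly with period $1$ in $t$. At each $(x,t)$ at most one $\zeta_i$ is nonzero, and then $x\in O_i$. Also, $\xi_i>0$ implies $\zeta_i=1$, so $(\xi_i,\zeta_i)\in\mathcal I$.

Let $\sigma=1-\sum_i\xi_i$, and let $\bar\sigma(x)$ be its mean in $t$. Since $\xi_i=1$ on $[c_{i-1}+4\tau,c_i-4\tau]$, we have $0\leq\bar\sigma\leq8I\tau$. Let $\Psi(x,t)$ be the solution of $\partial_t^2\Psi=\sigma-\bar\sigma$ that is periodic with mean zero in $t$.

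{\em Step 3: The perturbation.}
With $t=f(x)/\epsilon$ and $z=x/\epsilon_1$, where $\epsilon_1<\epsilon$, define
\begin{equation}\label{eq:u}
u(x)=\omega(x)\left[-\epsilon^2\frac{\Gamma(x)}{|g(x)|^2}\Psi(x,t)
+\epsilon_1^2\sum_i\bigl\{\xi_i(x,t)A_i(z)+\zeta_i(x,t)B_i(z)\bigr\}\right].
\end{equation}
Then $|u|+|\nabla u|=O(\epsilon)$, which gives (b). Differentiating twice,
\begin{equation}\label{eq:hess}
\nabla^2u=\omega\Bigl[-\sigma\Gamma\nu\nu^T+\sum_i\{\xi_i\nabla^2A_i+\zeta_i\nabla^2B_i\}\Bigr]
+\omega\bar\sigma\Gamma\nu\nu^T+O\left(\epsilon+\frac{\epsilon_1}{\epsilon}\right).
\end{equation}
The implied constants do not depend on $\epsilon$ or $\epsilon_1$. The bracket in (\ref{eq:hess}) is a matrix $E_i$ for some $i$ with $x\in O_i$. Indeed, take the index with $\zeta_i\neq0$. If there is none, take any $i$ with $x\in O_i$ and use $(\xi,\zeta)=(0,0)$. The remaining terms are as small as we like. So (a) follows from (\ref{eq:margin}), and the first part of (c) follows from the bound on $\|E_i\|$.

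For the second part of (c), the norm of the bracket is at most
$$
\Gamma\sigma+\sum_i\zeta_i\bigl(\|\nabla^2A_i\|+\|\nabla^2B_i\|\bigr).
$$
Multiply by $\omega$ and integrate. As $\epsilon_1\to0$ with $\epsilon$ fixed, the periodic functions of $z$ can be replaced by their means. So the sum contributes at most $\eta\,{\rm vol}(K')$ in the limit. Since $f$ can be used as a local coordinate on $K'$, the first term contributes $\int\omega\Gamma\bar\sigma=O(I\tau)$ in the limit $\epsilon\to0$. This proves (c).

{\em Step 4: Level sets.}
We use the argument of \cite{Moser}. For $0\leq a\leq1$ and small $\epsilon$, the function $f_a=f+au$ has no critical point in $K'$. Let $\Phi_a$ be the flow of the vector field $-u\nabla f_a/|\nabla f_a|^2$, extended by zero outside $K'$. Then $\frac{d}{da}f_a(\Phi_a(x))=0$. So $\Phi=\Phi_1^{-1}$ satisfies $f+u=f\circ\Phi$, and it moves points by $O(\epsilon^2)$.
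\end{proof}

{\bf Remark:} By (c), the Hessian changes by more than $\sqrt\delta$ only on a set of volume at most $\sqrt\delta$. Thus the new function has nearly the old eigenvalues at most points, although it has no ridge in $K$.

\subsection{Voids and Significance Tests}

The pieces of ridge at the critical points can be pushed below any positive threshold.

\begin{corollary}\label{cor:empty}
Let $p$ be a smooth, positive Morse density on $\R^D$, let $\X$ be compact, and let $T,\delta>0$. There is a compactly supported diffeomorphism $\Phi$, moving points by at most $\delta$, such that the density $q\propto p\circ\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\log q-\log p\|_{C^1}\leq\delta$, and $\|\nabla^2\log q\|\leq3\|\nabla^2\log p\|+\delta$ at every point.
\item[(b)] At threshold $T$, the function $\log q$ has no singular feature in $\X$ of any dimension $0,\ldots,D-1$. The same holds for every function close enough to $\log q$ in $C^2(\X)$.
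\end{enumerate}
\end{corollary}

\begin{proof}
The function $f=\log p$ has finitely many critical points in $\X$. Near each such point $m$, let
$$
\Phi_0(x)=m+\psi(|x-m|)(x-m),\qquad \psi=\eta+(1-\eta)\psi_\eta ,
$$
and let $\Phi_0$ be the identity elsewhere. This is a diffeomorphism because $t\psi(t)$ has positive derivative. Its Jacobian is $\psi I+O(\eta)$ and its second derivatives are $O(\eta/|x-m|)$. Also $|g(\Phi_0(x))|=O(|x-m|)$. Hence $f_0=f\circ\Phi_0$ is within $O(\eta)$ of $f$ in $C^1$, and its Hessian is $\psi^2H+O(\eta)$ on the balls where it differs from $f$.

For small $\eta$, these critical points therefore have an open neighborhood $U$ on which $\|\nabla^2f_0\|<T/4$. Apply Theorem \ref{thm:erase} to $f_0$ with $d=D-1$, $K=\X\setminus U$, and a tolerance much smaller than $T$ and $\delta$. Since $\gamma_{D-1}\leq2\|\nabla^2f_0\|$, we get (a). (Normalizing shifts the log density by at most its uniform distance from $f$.) At each point of $\X$, either $\log q$ is free for $d=D-1$ or its Hessian has norm less than $T$. Both conditions are open, and each excludes the point from every $R_d^\dagger$. Compactness gives (b).
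\end{proof}

The map $\Phi$ carries the upper level sets of $q$ onto those of $p$. So the two densities have the same persistence diagrams, up to the normalizing constant. Yet by (b), if a density estimator is consistent for $q$ in $C^2(\X)$, then with probability tending to one it has no singular feature in $\X$.

\begin{corollary}\label{cor:test}
Fix $n$, a compact set $\X$, and $T,C_0>0$. Let the null hypothesis consist of the smooth, positive densities $q$ that have $\sup_\X\|\nabla^2\log q\|\leq C_0$ and no singular feature in $\X$ at threshold $T$. A test of level $\alpha$ has power at most $\alpha$ at every smooth, positive Morse density $p$ with $\sup_\X\|\nabla^2\log p\|<C_0/3$. If $p$ has no critical point in $\X$, this remains true when the null hypothesis is reduced to the densities with no ridge point in $\X$.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:empty}, $p$ is a limit of null densities in total variation. The same is then true of the $n$-fold products, so the rejection probabilities converge. For the last statement, use Theorem \ref{thm:erase} with $K=\X$ and $d=D-1$.
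\end{proof}

\section{What Survives Smaller Perturbations}
\label{sec:survive}

\subsection{Ridge Points}

The usual perturbation bounds for eigenspaces apply until the Hessian has moved by half the eigengap. The next result goes further and shows that $\gamma_d$ is the right constant in Theorem \ref{thm:erase}.

\begin{theorem}\label{thm:sharp}
Let $f$ be smooth on a ball $O$ centered at $x_0$. Suppose that at $x_0$,
$$
g\neq0,\qquad Hg=\lambda_1g,\qquad\lambda_1\leq0,\qquad
\Bigl\|\sum_kg_k\partial_kH\Bigr\|<|\lambda_2|(\lambda_1-\lambda_2).
$$
For each $c<\gamma_d(x_0)$ there is a $\delta>0$ such that $R_d(f+u)\cap O\neq\emptyset$ for every $C^2$ function $u$ with $|u|+|\nabla u|\leq\delta$ and $\|\nabla^2u\|\leq c$ on $O$.
\end{theorem}

\begin{proof}
We may assume $f(x_0)=0$. Write $\mu_0=\lambda_1(x_0)$ and
$$
J_f=\tfrac12|\nabla f|^2-\mu_0f+bf^2 .
$$
At $x_0$, the gradient of $J_f$ vanishes and its Hessian is
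$H^2-\mu_0H+\sum_kg_k\partial_kH+2b\,gg^T$.
On $g^\perp$, the least eigenvalue of $H^2-\mu_0H$ is $|\lambda_2|(\lambda_1-\lambda_2)$. So the Hessian of $J_f$ is positive definite on $g^\perp$, and hence on $\R^D$ when $b$ is large. Fix such a $b$.

Choose a closed ball $O'\subset O$ around $x_0$ on which $x_0$ is the only minimizer of $J_f$ and
$$
\lambda_{d+1}(x)+c<\min\{0,\ \mu_0-2bf(x)\}.
$$
For small $\delta$, the $C^1$ function $J_{f+u}$ is uniformly close to $J_f$ on $O'$, so it has a minimum in the interior. There the gradient $\tilde g$ and Hessian $\tilde H$ of $f+u$ satisfy
$$
\tilde H\tilde g=\mu\tilde g,\qquad\mu=\mu_0-2b(f+u).
$$
By Weyl's inequality, $\lambda_{d+1}(\tilde H)\leq\lambda_{d+1}+c<\min\{0,\mu\}$ when $\delta$ is small. So $\tilde g$ is orthogonal to the last $D-d$ eigenvectors, and the point is on the ridge.
\end{proof}

The assumptions hold at the origin for $f=x_1-\frac12\sum_{j\geq2}C_jx_j^2$ with all $C_j>0$. These functions come arbitrarily close to the ideal case. For the nearly ideal ones, the least change in the Hessian needed to erase the feature is essentially its eigensignature.

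\subsection{Voids}

There is a connection between ridges and homology when the Hessian is close to ideal. It follows from a standard degree-type argument and needs no third derivatives.

Let $M$ be a smooth, compact $d$-dimensional submanifold without boundary. Let $N$ be the closed tube around $M$ of radius $r$, where $r$ is less than the reach of $M$. For $x\in N$, let $\pi(x)$ be the nearest point of $M$, let $y=x-\pi(x)$, and let $\Pi$ be the projector onto the normal space at $\pi(x)$.

\begin{theorem}\label{thm:void}
Let $f$ be $C^2$ near $N$ and let $0\leq c<C/2$. Suppose that
\begin{equation}\label{eq:near}
\|H+C\Pi\|\leq c\ \text{ on }N,\qquad |g+Cy|<(C-2c)r\ \text{ on }\partial N .
\end{equation}
If $T<\frac{(C-c)^2}{C+c}\left(\frac{C-2c}{C-c}\right)^d$, then $\R^D\setminus(R_d^\dagger\cap N)$ retracts onto $\R^D\setminus{\rm int}\,N$. In particular, when $d=D-1$, the singular feature separates any two points outside $N$ that $M$ separates.
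\end{theorem}

\begin{proof}
By Weyl's inequality, $\lambda_d\geq-c$ and $-(C+c)\leq\lambda_D\leq\lambda_{d+1}\leq-(C-c)$. So $L$ is continuous and $S_d>T$ on $N$. A unit vector $v$ in the range of $L$ has $v^THv\leq-(C-c)$, while one with $\Pi v=0$ has $v^THv\geq-c$. Hence $\Pi$ is injective on the range of $L$. The normal vector field $e=-\Pi Lg$ therefore vanishes exactly on $R_d^\dagger\cap N$.

On $\partial N$ we have $|(H+CI)y|\leq cr$. On the range of $I-L$, the eigenvalues of $H+CI$ are at least $C-c$. So $|(I-L)y|\leq cr/(C-c)$, and $C|Ly|\geq(C-2c)r$. It follows that
$$
e^Ty=C|Ly|^2-(Ly)^T(g+Cy)>0\quad\text{on }\partial N .
$$
Take a continuous $\theta:N\to[0,1]$ that equals $1$ on $\partial N$ and is supported in $\{e^Ty>0\}$. Then $e'=(1-\theta)e+\theta y$ has the same zeros as $e$. The map $x\mapsto\pi(x)+re'/|e'|$ sends $N\setminus R_d^\dagger$ to $\partial N$ and fixes $\partial N$. Extend it by the identity.
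\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{A Ring}

In the plane, let $p\propto\exp\{-C(|x|^2-1)^2/8+\kappa x_1\}$. For small $\kappa>0$ this is a Morse density with a mode and a saddle near the unit circle and a minimum near the origin. On the log scale, the void has persistence close to $C/8$, which can be as large as we like. If $r$ and then $\kappa$ are small, Theorem \ref{thm:void} applies to the unit circle with $T=C/2$. So a singular feature surrounds the void.

Now apply Corollary \ref{cor:empty} with $\X$ a large disc. The new density has a void with exactly the same persistence on the log scale. It has no singular feature in the disc, even if the threshold was chosen far below $C$.

\subsection{Tearing a Feature}
\label{sec:tear}

We show that the constant $C/2$ in Theorem \ref{thm:void} cannot be increased. Suppose $M$ agrees near the origin with the span of the first $d$ coordinate axes. Given $c>C/2$, choose $C/2<c'<\min\{c,C\}$. With $\psi=1-\psi_\eta$ from (\ref{eq:cutoff}), define on $N$
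$$
f=-\frac C2|y|^2+\eta x_1(1+|y|^2)+\frac{c'}{2}\psi(|x|)\,(|y|^2-x_1^2).
$$
Then $\|H+C\Pi\|\leq c'+O(r+\eta)\leq c$ for small $r$ and $\eta$. With $r$ fixed, $|g+Cy|=O(\eta)$ on $\partial N$, which is as small as we like. We claim that $f$ is free on the whole normal disc $\{\pi(x)=0\}$.

At the origin, $g$ is a nonzero multiple of the first axis, which is an eigenvector with eigenvalue $-c'$. The other eigenvalues, $0$ and $c'-C$, are larger. So $f$ is free there.

At any other point of the disc, the plane spanned by the first axis and $y$ contains $g$ and is invariant under $H$. In this plane, the components of $g$ have signs $(+,-)$. The matrix of $H$ has trace $-C+O(\eta)$ and off-diagonal entry $2\eta|y|>0$. So its eigenvalues are distinct, the lower one is at most $-C/2+O(\eta)$, and the lower eigenvector has components of opposite signs. This eigenvector is not orthogonal to $g$. Axes $2,\ldots,d$ are eigenvectors with eigenvalue $O(\eta)$. Thus $d$ eigenvalues exceed the lower one, and the claim follows.

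The boundary of the disc links $M$ once modulo $2$, so it cannot be contracted in $\R^D\setminus{\rm int}\,N$. But it bounds a disc that misses the ridge. Hence there is no retraction.

\section{Asymptotic Theory}
\label{sec:theory}

A bound on higher derivatives makes testing possible. We now find how strong a model feature must be. Fix an integer $s\geq3$. Let $\X=[-1/2,1/2]^D$ and write $x=(v,y)\in\R^d\times\R^{D-d}$. For small $\beta>0$, define the density
$$
p_\beta(x)\propto\exp\bigl\{\beta(\ell v_1-|y|^2/2)\bigr\}\quad\text{on }\X,\qquad\ell=\beta^{1/(s-2)} .
$$
Its ridge is $\{y=0\}$, its eigenvalues are ideal, and $S_d=\beta$. The small slope in $v_1$ ensures that there are no critical points. Up to a constant,
$$
\log p_\beta(x)=\ell^sF(x/\ell),\qquad F(v,y)=v_1-|y|^2/2 .
$$

Let $\Sigma$ be the set of densities $q$ on $\X$ such that $\log q$ is $C^s$, with all partial derivatives of orders $0,\ldots,s$ bounded by $C_0$. We use two null hypotheses. The smaller, $\mathcal N_0$, consists of the $q\in\Sigma$ with $R_d(\log q)=\emptyset$. The larger, $\mathcal N_\beta$, consists of those with $R_d^\dagger=\emptyset$ at threshold $\beta/2$.

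For the lower bound we need a random version of the construction, confined to a tube around the ridge.

\begin{lemma}\label{lem:random}
There are a random smooth function $W$ on $\R^D$ and a constant $r>0$ such that:
\begin{enumerate}
\item[(a)] $W=0$ for $|y|\geq1$, and $W$ and each of its derivatives are bounded by nonrandom constants.
\item[(b)] For $|y|\leq1$, every pair within distance $r$ of $(\nabla(F+W),\nabla^2(F+W))$ is free.
\item[(c)] $\E W(x)=0$ for all $x$.
\item[(d)] There are independent random vectors $Z_k$, $k\in\Z^d$, such that $W$ restricted to $\{v\in k+[0,1]^d\}$ depends only on the $Z_{k'}$ with $|k'-k|_\infty\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeat the proof of Theorem \ref{thm:erase} with $f=F$ and $\Gamma=2$. The gradient and Hessian of $F$ do not depend on $v$, so all estimates will be uniform in $v$. Let $A_1,B_1$ be the pattern at $y=0$. We use the coordinate axes as the basis, so the period lattice is $2\pi\Z^D$. Property (\ref{eq:margin}) holds for this pattern when $|y|\leq3r_0$, for some $r_0<1/3$.

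Take $I=2$ and $A_2=B_2=0$. Let $\theta_1(y)$ equal $1$ for $|y|\leq r_0$ and $0$ for $|y|\geq2r_0$, and let $\theta_2=1-\theta_1$. Let $\omega(y)$ equal $1$ for $|y|\leq2r_0$ and $0$ for $|y|\geq3r_0$.

Consider the first term of (\ref{eq:hess}) on $\{|y|\leq1\}$. If $|y|\leq r_0$ or $\zeta_1\neq0$, then $\omega=1$ and this term is a matrix $E_1$. Otherwise $|y|\geq r_0$ and the term is $-h\nu\nu^T$ with $0\leq h\leq2$. In that case Lemma \ref{lem:free}(b) applies to $H-h\nu\nu^T$. Indeed, the axes $v_2,\ldots,v_d$ have $b_j=0>a$. The unit vector orthogonal to $\nu$ in the plane of the $v_1$ axis and $y$ has $|w_j|=|y|/(1+|y|^2)>0$. The basis is completed by the normal directions orthogonal to $y$. The pairs arising in these two cases lie in a compact set of free pairs.

Now we add random phases. Let the $Z_k$ be independent and uniform on $[0,1]^{D+1}$. Let $\omega_0$ be smooth, equal to $1$ on $[0,1]^d$ and supported in $[-1/2,3/2]^d$. Put
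$$
(\Theta_0,\ldots,\Theta_D)(v)=\sum_k\omega_0(v-k)Z_k .
$$
Define $W$ by (\ref{eq:u}), but with $t=F/\epsilon+\Theta_0$ and $z=x/\epsilon_1+2\pi(\Theta_1,\ldots,\Theta_D)$. The derivatives of $\Theta$ are bounded by nonrandom constants, so (\ref{eq:hess}) and the bound $\nabla W=O(\epsilon)$ still hold. Fixing $\tau,\epsilon,\epsilon_1$ small enough gives (a), (b) and (d).

At each $v$, some $\omega_0(v-k)$ equals $1$. Hence $\Theta(v)$ is uniform modulo $\Z^{D+1}$. So $t$ and $z$ are independent and uniform over their periods. Since $\Psi$, $A_1$ and $B_1$ have mean zero, (c) follows.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $C_0$ be fixed and sufficiently large, depending on $D,d,s$. Let $\beta=\beta_n\to0$ and
$$
\beta_n^*=n^{-\frac{2(s-2)}{4s+2D-d}} .
$$
\begin{enumerate}
\item[(a)] If $\beta_n/\beta_n^*\to0$, then any tests of level $\alpha$ over $\mathcal N_0$ have power at most $\alpha+o(1)$ at $p_\beta$.
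\item[(b)] If $\beta_n/\beta_n^*\to\infty$, there are tests whose level over $\mathcal N_\beta$ tends to $0$ and whose power at $p_\beta$ tends to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two cases correspond to $n^2\ell^{4s+2D-d}\to0$ and $n^2\ell^{4s+2D-d}\to\infty$. We write $p=p_\beta$. For large $n$ we have $1/2\leq p\leq2$, and the derivatives of $p$ are bounded.

(a) Let $w(x)=\ell^sW(x/\ell)$ and $\bar w=\int_\X pw$. Define the random density $q=p(1+w-\bar w)$. The derivatives of $w$ of order $j\leq s$ are $O(\ell^{s-j})$, so $q\in\Sigma$ if $C_0$ is large. Up to a constant,
$$
\ell^{-s}\log q(\ell x)=F(x)+\ell^{-s}\log\left(1+\frac{\ell^sW(x)}{1-\bar w}\right).
$$
For $|y|\geq1$ this equals $F$, which has no ridge there. For $|y|\leq1$ it is within $O(\ell^s)$ of $F+W$ in $C^2$, so it is free by Lemma \ref{lem:random}(b). Rescaling preserves freeness. Hence, for large $n$, every realization of $q$ lies in $\mathcal N_0$.

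Let $\chi^2_n$ be the chi-squared divergence of the mixture $\E[q^{\otimes n}]$ from $p^{\otimes n}$. With primes denoting an independent copy,
$$
1+\chi_n^2=\E\left(\int\frac{qq'}{p}\right)^n\leq\E\exp\left\{n\int pw(w'-\bar w')\right\}.
$$
Condition on $w'$, and split the last integral over the sets $\{v\in\ell(k+[0,1]^d)\}$. There are $O(\ell^{-d})$ terms. Each has mean zero, and each is $O(\ell^{2s+D})$ because $w$ vanishes for $|y|\geq\ell$. Terms whose indices agree modulo $3$ are mutually independent. As in \cite{Janson}, apply H\"older's inequality over the $3^d$ classes and Hoeffding's lemma within each class. This gives
$$
1+\chi_n^2\leq\exp\bigl\{O(n^2\ell^{-d}\ell^{4s+2D})\bigr\}\to1 .
$$
So the total variation distance between the mixture and $p^{\otimes n}$ tends to zero, which proves (a).

(b) Choose non-overlapping cubes of side $2\ell$ in $\X$, centered on $\{y=0\}$, with their number of order $\ell^{-d}$. We first show that every $q\in\mathcal N_\beta$ differs from $p$ in every cube. Put
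$$
\Delta(x)=\ell^{-s}(q-p)(\ell x),\qquad
U(x)=\ell^{-s}\log\bigl\{1+\ell^s\Delta(x)/p(\ell x)\bigr\}.
$$
Then $\ell^{-s}\log q(\ell x)$ equals $F+U$ up to a constant. Below, norms are taken over one rescaled cube.

Suppose $\|\Delta\|_{C^2}\leq\eta$ for a small constant $\eta$. Then $\|U\|_{C^2}=O(\eta)$. Let $\Pi$ project onto the $y$ coordinates. For $F+U$ we have $L=\Pi+O(\eta)$ and $\Pi Lg=-y+O(\eta)$. With $v$ fixed at the center, the map $y\mapsto y+\Pi Lg$ sends the unit disc to itself. By Brouwer's theorem it has a fixed point. There $Lg=0$, since $\Pi$ is injective on the range of $L$. In the original scale this is a ridge point with signature $\beta(1+O(\eta))>\beta/2$, which is a contradiction. So there is a constant $\eta>0$ such that $\|\Delta\|_{C^2}>\eta$ on every rescaled cube.

Divide each cube into $m^D$ congruent cells. Let $\bar\Delta$ be the largest absolute average of $\Delta$ over a rescaled cell of the given cube. The derivatives of $\Delta$ of order $s$ are bounded uniformly in $q$ and $\ell$. So the interpolation inequality between $C^0$ and $C^s$ gives a constant $C_1$, not depending on $m$, with
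$$
\|\Delta\|_{C^2}\leq\frac\eta4+C_1\|\Delta\|_\infty
\leq\frac\eta4+C_1\left(\bar\Delta+\frac{2D}{m}\|\Delta\|_{C^2}\right).
$$
Fix $m\geq4DC_1$. Then $\bar\Delta\geq\eta/(4C_1)$. Summing over all cells $Q$ of all cubes, we find a constant $c_1>0$ such that
$$
\Lambda:=\sum_Q\left(\int_Q(q-p)\right)^2\geq\Lambda_0:=c_1\ell^{2s+2D-d}\qquad\text{for all }q\in\mathcal N_\beta .
$$

Let $Y_i$ be the vector with entries $I(X_i\in Q)-\int_Qp$, where $X_1,\ldots,X_n$ are the observations. The statistic $\widehat\Lambda=\binom n2^{-1}\sum_{i<j}Y_i^TY_j$ has mean $\Lambda$, which is zero under $p$. The vector $Y_1$ has $O(\ell^{-d})$ entries, and its covariance matrix $\Xi$ has norm $O(\ell^D)$. Therefore
$$
{\rm Var}(\widehat\Lambda)=\frac4n(\E Y_1)^T\Xi\,\E Y_1+\frac{2\,{\rm tr}(\Xi^2)}{n(n-1)}
=O\left(\frac{\Lambda\ell^D}{n}+\frac{\ell^{2D-d}}{n^2}\right).
$$
Reject the null hypothesis when $\widehat\Lambda<\Lambda_0/2$. By Chebyshev's inequality, both error probabilities are
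$$
O\left(\frac1{n\ell^{2s+D-d}}+\frac1{n^2\ell^{4s+2D-d}}\right),
$$
uniformly over $\mathcal N_\beta$. Both terms tend to zero.
\end{proof}

{\bf Remark:} The sample mean of $|y|^2$ distinguishes $p_\beta$ from uniform noise as soon as $\beta\gg n^{-1/2}$. So there is a polynomial range of signatures in which the data are detectably concentrated around $\{y=0\}$, but no test can establish that there is a ridge. On the other hand, $\beta_n^*$ is smaller than $n^{-(s-2)/(2s+D)}$, the optimal rate for estimating the Hessian at a point \citep{Stone}. For a filament in the plane with five derivatives, $\beta_n^*=n^{-6/23}$.

\section{Discussion}
\label{sec:discussion}

We have shown that no amount of persistence forces a density to have a singular feature, and we have found how large a change in the Hessian is needed to remove one. This does not conflict with the consistency theorem of \cite{GPVW16}, which concerns a fixed, regular density. It shows that a test for singular features must assume more than bounded curvature. Three questions remain.

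First, the test in Theorem \ref{thm:rate}(b) uses knowledge of $p_\beta$. The lower bound applies to every class of alternatives that contains $p_\beta$. For a feature of unknown position, or with a steeper slope along the ridge, the rate may be slower, and we have not determined it.

Second, Theorem \ref{thm:sharp} proves that $\gamma_d$ is optimal at certain filament points. We do not know the least cost of erasing a piece of a higher dimensional ridge that stays away from the filaments.

Finally, our perturbations oscillate on a fine scale, which smoothing at a fixed bandwidth $h$ removes. So the results do not rule out tests for the singular features of the smoothed density $p_h$. They do show that, without further assumptions, such a test says nothing about whether $p$ itself has any.

\begin{thebibliography}{99}

\bibitem[Ando and Umehara(2026)]{Ando}
N.~Ando and M.~Umehara. A simple construction of smooth counterexamples to the Loewner and Carath\'eodory conjectures. \emph{arXiv:2610.34036}, 2026.

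\bibitem[Chen et~al.(2015)]{CGW}
Y.-C. Chen, C.~Genovese, and L.~Wasserman. Asymptotic theory for density ridges. \emph{The Annals of Statistics}, 43:1896--1928, 2015.

\bibitem[Damon(1998)]{Damon}
J.~Damon. Generic structure of two-dimensional images under Gaussian blurring. \emph{SIAM Journal on Applied Mathematics}, 59:97--138, 1998.

\bibitem[Donoho(1988)]{Donoho}
D.~Donoho. One-sided inference about functionals of a density. \emph{The Annals of Statistics}, 16:1390--1420, 1988.

\bibitem[Eberly(1996)]{Eberly}
D.~Eberly. \emph{Ridges in Image and Data Analysis}. Kluwer, 1996.

\bibitem[Fasy et~al.(2014)]{Fasy}
B.~Fasy, F.~Lecci, A.~Rinaldo, L.~Wasserman, S.~Balakrishnan, and A.~Singh. Confidence sets for persistence diagrams. \emph{The Annals of Statistics}, 42:2301--2339, 2014.

\bibitem[Genovese et~al.(2014)]{GPVW14}
C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Nonparametric ridge estimation. \emph{The Annals of Statistics}, 42:1511--1545, 2014.

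\bibitem[Genovese et~al.(2016)]{GPVW16}
C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Finding singular features. \emph{arXiv:1606.00265}, 2016.

\bibitem[Gromov(1986)]{Gromov}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Ingster and Suslina(2003)]{Ingster}
Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Janson(2004)]{Janson}
S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures and Algorithms}, 24:234--248, 2004.

\bibitem[Koenderink and van Doorn(1993)]{Koenderink}
J.~Koenderink and A.~van Doorn. Local features of smooth shapes: ridges and courses. \emph{Proceedings of SPIE}, 2031:2--13, 1993.

\bibitem[Moser(1965)]{Moser}
J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

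\bibitem[Nash(1954)]{Nash}
J.~Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60:383--396, 1954.

\bibitem[Qiao(2023)]{Qiao23}
W.~Qiao. Confidence regions for filamentary structures. \emph{arXiv:2311.17831}, 2023.

\bibitem[Qiao(2026)]{Qiao26}
W.~Qiao. Stable density ridges: consistency and convergence of subspace constrained mean shift. \emph{arXiv:2608.05112}, 2026.

\bibitem[Stone(1980)]{Stone}
C.~Stone. Optimal rates of convergence for nonparametric estimators. \emph{The Annals of Statistics}, 8:1348--1360, 1980.

\end{thebibliography}

\end{document}
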